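\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\vspace{3mm}\noindent PROOF OF #1\par\vspace{1mm}\noindent}
\newcommand{\eop}{\hfill$\Box$\par}
\newcommand{\rf}{\par\vspace{1.6mm}\noindent}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Model-free classification and bandwidth selection with MNAR labels:\\[2pt] how many follow-up labels are needed?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Classification is studied when labels are missing not at random (MNAR) and the labels of a few non-respondents can be recovered by follow-up. We assume no selection model and no smoothness, only that every label is observed with probability at least $\pi_0>0$. Take any class of classifiers with VC dimension $V$ and smallest error $\nu$. We show that one round of $O\big(V\pi_0^{-1}\ep^{-2}\log(2/(\pi_0\ep))\big)$ targeted follow-ups selects, with any fixed confidence, a member whose error is at most $(1+\ep)\nu$ plus sampling terms that vanish as the sample grows. This number depends neither on the sample size nor on $\nu$. For $\pi_0\le 1/8$ and small $\nu$ and $\ep$ it is optimal up to the logarithm, in the worst case over classes, even among sequential designs, while uniformly drawn follow-up needs at least order $V/(\nu\ep^2)$ labels. If $\pi_0$ is known and the output may lie outside the class, two rounds reduce the number to $V/\ep^2+V/(\pi_0\ep)$ up to a logarithm, which is optimal in the same sense. The method is applied to bandwidth selection for functional kernel classifiers.
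\end{abstract}

\section{Introduction}\label{intro}

Let $(\chi,Y)$ be a random pair, where the covariate $\chi$ takes values in a space $\mathbb X$, for instance a space of curves, and $Y\in\{0,1\}$ is its label. A classifier $T:\mathbb X\to\{0,1\}$ has error $L(T)=P\{T(\chi)\ne Y\}$. Given a family $\C$ of classifiers, such as kernel rules indexed by a bandwidth, one wants to come close to
\[
\nu=\inf_{T\in\C}L(T).
\]
Suppose that $Y$ is recorded only when a response indicator $\Delta$ equals 1, and that the selection probability
\[
\pi(x,y)=P\{\Delta=1\,|\,\chi=x,\,Y=y\}
\]
is unknown and depends on both arguments. In this MNAR setting the observed data do not identify $L(T)$. If $\pi\ge\pi_0$, then $\pi_0L(T)\le P\{\Delta=1,T(\chi)\ne Y\}\le L(T)$, so minimizing the number of observed mistakes gives an error of at most $\nu/\pi_0$ in the limit. The classical way to remove such a bias, due to Hansen and Hurwitz (1946), is to follow up some non-respondents and obtain their labels. Follow-up is expensive, and so the main question is how much of it is needed.

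Our starting point is Mojirsheibani (2025); see also Mojirsheibani et al (2022). That paper builds functional kernel classifiers under a selection model in the spirit of Kim and Yu (2011),
\begin{equation}\label{KY}
\pi(x,y)=\big[1+\exp\{g(x)\}\,\varphi(y)\big]^{-1}.
\end{equation}
It chooses $\varphi$ and the bandwidth on a validation sample of size $\ell$, in which each non-respondent is followed up with a common probability $p$. It argues that a negligible follow-up is enough, and its simulations, where the errors are a few percent, use less than one follow-up label on average. Its bounds on the selection error, however, are of order $(\ell p^2)^{-1/2}$ times a complexity factor, and vanish only if $\ell p\gg\sqrt\ell$. Bernstein's inequality would replace $p^2$ by $p$, but a more basic difficulty remains. When $\nu$ is small, as it often is for functional data (Delaigle and Hall 2012), the selection error should be small \emph{relative to} $\nu$. We shall see that uniform follow-up then needs a number of labels that grows like $1/\nu$.

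The choice of informative labels is the subject of active learning, where no labels are given for free. There, reaching an error of $(1+\ep)\nu$ in a class of VC dimension $V$ takes at least order $V/\ep^2$ labels (K\"a\"ari\"ainen 2006; Beygelzimer et al 2009). Hanneke (2025) attained this leading term for every class. His bound has a second term, of order $V/(\ep\nu)$ up to logarithms in the worst case, and growth like $1/\nu$ is unavoidable for some classes (Hanneke and Yang 2015). Balcan and Hanneke (2012) avoid that growth by using a stronger oracle, which searches a given set for an example of a given class. Zhang and Chaudhuri (2015) use a weak labeler, and Yan et al (2018) use labels logged with known propensities; their bounds involve disagreement coefficients. The preprint arXiv:2612.45685 compares adaptive and single-batch follow-up when labels are requested by a screening system. Ma et al (2024) study estimation without follow-up when the selection probability is only known to lie between two bounds. We know of no earlier result showing that labels observed with an \emph{unknown, label-dependent} bias remove the dependence on $\nu$ for every class.

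The contributions of this paper are the following. (a) We construct a one-round follow-up design and a selector that reach $(1+\ep)\nu$, up to sampling terms, with a number of labels that is free of the sample size and of $\nu$. For a given budget the method needs no knowledge of $\pi$, $\pi_0$ or $\nu$. (b) We give a two-round method whose output may lie outside $\C$, and lower bounds that match both methods. The resulting numbers of follow-up labels are shown below, for large samples, $\pi_0\le1/8$, small $\nu$ and $\ep$, and the worst class of VC dimension $V$, with constants and logarithms ignored.
\begin{center}
\begin{tabular}{lll}
\hline
Follow-up design & Output & Number of labels\\ \hline
uniform & any & at least $V/(\nu\ep^2)$\\
targeted, one round & any & $V/(\pi_0\ep^2)$\\
targeted, any number of rounds & in $\C$ & $V/(\pi_0\ep^2)$\\
targeted, two or more rounds ($\pi_0$ known) & any & $V/\ep^2+V/(\pi_0\ep)$\\ \hline
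\end{tabular}
\end{center}
(c) For the classifiers of Mojirsheibani (2025) with the Epanechnikov kernel, order $\pi_0^{-1}\ep^{-2}\log n$ follow-up labels suffice to choose among all bandwidths and all functions $\varphi$.

Section \ref{main} describes the method and gives the upper and lower bounds. Section \ref{band} treats bandwidth selection. The proofs are collected in Section \ref{proofs}.

\section{Main results}\label{main}

\subsection{The follow-up design and the selector}\label{method}

Let $(\chi_i,Y_i,\Delta_i)$, $i=1,\dots,n$, $n\ge2$, be iid copies of $(\chi,Y,\Delta)$. We see all $\chi_i$ and $\Delta_i$, and we see $Y_i$ when $\Delta_i=1$. We may also request at most $k$ of the missing labels, and every request is answered. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The usual measurability conventions are in force.

Let $\Sh(\C,s)$ be the shatter coefficient of $\C$, that is, the largest number of distinct restrictions of its members to $s$ points. Any upper bound on it may be used in its place. Fix $\delta\in(0,1/2]$ and put
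\[
\Lambda_s=\log\big\{s\,\Sh(\C,s)/\delta\big\}.
\]
If $\C$ has VC dimension $V\ge1$ and $s\ge V$, then Sauer's lemma gives
\begin{equation}\label{sauer}
\Lambda_s\le 2\lambda_s,\qquad\mbox{where}\quad\lambda_s=V\log(es/V)+\log(1/\delta).
\end{equation}

The plan is to impute all labels with a pilot classifier and to spend the follow-up on correcting its mistakes. Ideally a case would be sampled in proportion to the probability that the pilot is wrong on it. That probability cannot be estimated without further assumptions. It is enough, however, to have weights that behave like it on each set where two members of $\C$ disagree.

\vspace{2mm}\noindent
{\it Step 1: the pilot.} Let $T_0\in\C$ minimize $\sum_i\Delta_i|T(\chi_i)-Y_i|$. Put
\[
e_i=\Delta_i\,|T_0(\chi_i)-Y_i|,\qquad M_0=\sum_{i=1}^n e_i .
\]
{\it Step 2: the weights.} Let $\mathcal D$ consist of the vector $(1,\dots,1)$ and all vectors $\rho=(\rho_1,\dots,\rho_n)$ with $\rho_i=|T(\chi_i)-T'(\chi_i)|$ for some $T,T'\in\C$. Let $\Gamma=\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$ and $Q=|\mathcal D|\,|\Gamma|$. Start from $U_0=1$ and $U_0^{\rho,\gamma}=1$ for $(\rho,\gamma)\in\mathcal D\times\Gamma$. For $i=1,\dots,n$ set
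\begin{equation}\label{weights}
w_i=\min\Big\{1,\ \frac{2}{Q\,U_{i-1}}\sum_{\rho,\gamma}\gamma\rho_i\,U_{i-1}^{\rho,\gamma}\Big\},
\end{equation}
\[
U_i=U_{i-1}\Big(1+\frac{w_i-e_i}{2}\Big),\qquad
U_i^{\rho,\gamma}=U_{i-1}^{\rho,\gamma}\Big(1+\gamma\rho_i\,\frac{e_i-w_i}{w_i}\Big).
\]
All the $w_i$, $U_i$ and $U_i^{\rho,\gamma}$ are positive. Write $W=\sum_iw_i$.

\vspace{2mm}\noindent
{\it Step 3: the follow-up.} Let $J$ be the smallest odd integer not less than $1536\,\Lambda_k$. Suppose that $k\ge J$, and let $b=\lfloor k/J\rfloor$. Draw indices $I_{j,t}$, $j\le J$, $t\le b$, independently, taking the value $i$ with probability $w_i/W$. Request those of their labels that are missing. This is a single round of at most $k$ requests.

\vspace{2mm}\noindent
{\it Step 4: the selection.} With $a_i(T)=|T(\chi_i)-Y_i|-|T(\chi_i)-T_0(\chi_i)|$, define
\[
\widehat L_j(T)=\frac1n\sum_{i=1}^n|T(\chi_i)-T_0(\chi_i)|+\frac{W}{nb}\sum_{t=1}^b\frac{a_{I_{j,t}}(T)}{w_{I_{j,t}}},\qquad j=1,\dots,J.
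\]
Let $\widehat G(T,T')$ be the median of the $J$ numbers $\widehat L_j(T)-\widehat L_j(T')$. The selected classifier is
\begin{equation}\label{selector}
\widehat T\in\argmin_{T\in\C}\ \max_{T'\in\C}\ \widehat G(T,T').
\end{equation}

Several ingredients are known. The recursion (\ref{weights}) is an instance of the defensive forecasting of Vovk et al (2005), and the property that it secures is related to multicalibration (H\'ebert-Johnson et al 2018). Each $\widehat L_j$ is a difference estimator from survey sampling (Cassel et al 1976). Rule (\ref{selector}) is a min--max median-of-means rule (Lecu\'e and Lerasle 2020). The point of Step 2 is that, for a given pilot, $w_i$ is fixed before $\Delta_i$ is used. A guarantee about the observed mistakes therefore passes to the unobserved ones, however complicated the weights are.

\subsection{How close is (\ref{selector}) to the best classifier in the class?}\label{upper}

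We use one assumption, which is essentially Assumption (A6) of Mojirsheibani (2025).

\vspace{2mm}\noindent
{\bf Assumption (A)} There is a $\pi_0>0$ such that $\pi(\chi,Y)\ge\pi_0$ almost surely.

\begin{thm}\label{T1}
Suppose that (A) holds and that $\pi_0k\ge C\Lambda_k$. Then, with probability at least $1-\delta$,
\begin{equation}\label{mainbound}
L(\widehat T)-\nu\ \le\ C\left\{\nu\sqrt{\frac{\Lambda_k}{\pi_0k}}+\sqrt{\frac{\nu\Lambda_n}{n}}+\frac{\Lambda_n}{\pi_0n}\right\}.
\end{equation}
More generally, suppose that some $T^*\in\C$ with $L(T^*)\le\nu+1/n$, and some $v\ge0$ and $B\ge1$, satisfy
\begin{equation}\label{bern}
E|T(\chi)-T^*(\chi)|\le v+B\{L(T)-\nu\}\quad\mbox{for all }T\in\C.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{fast}
L(\widehat T)-\nu\le C\Big\{\sqrt{v\tau}+B\tau+\frac{\Lambda_n}{\pi_0n}\Big\},\qquad\mbox{where}\quad
\tau=\frac{\nu\Lambda_k}{\pi_0k}+\frac{\Lambda_n}{n}.
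\end{equation}
\end{thm}

For a class of VC dimension $V$ and $\ep\in(0,1]$, it follows from (\ref{sauer}) that the first term of (\ref{mainbound}), with its constant, is at most $\ep\nu$ as soon as
\[
k\ \ge\ C\,\frac{V\log\{2/(\pi_0\ep)\}+\log(1/\delta)}{\pi_0\,\ep^2}.
\]
The other two terms do not involve $k$. Apart from the factor $1/\pi_0$ in the last one, they form the familiar bound for empirical risk minimization with no missing labels. The form of $\tau$ shows that, in these bounds, one targeted label does the work of about $\pi_0/\nu$ complete observations.

If $\C$ contains the Bayes classifier and $|2E(Y|\chi)-1|\ge1/B$, then (\ref{bern}) holds with $v=0$, and the same procedure has a follow-up term of order $\Lambda_k/k$. If (A) fails, both bounds remain true for any $\pi_0\in(0,1]$ with $\pi_0k\ge C\Lambda_k$, after adding $C\,P\{\pi(\chi,Y)<\pi_0\}$ to their right sides. We have not optimized the constants. Also, the method enumerates the restrictions of $\C$ to the sample, so it is computationally feasible only for small classes, such as the one in Section \ref{band}.

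The argument is not confined to binary labels.

\begin{thm}\label{T2}
Let $Y\in[0,1]$, let $\C$ be a set of $N<\infty$ functions from $\mathbb X$ to $[0,1]$, and let $L(T)=E|T(\chi)-Y|^\beta$ with $\beta\in\{1,2\}$. In Section \ref{method}, raise every absolute difference to the power $\beta$ and replace $\Sh(\C,s)$ by $N$. If (A) holds and $\pi_0k\ge C\Lambda_k$, then (\ref{mainbound}) holds with probability at least $1-\delta$.
\end{thm}

We return to classification. A second round of follow-up removes $\pi_0$ from the leading term, provided that the output need not belong to $\C$.

\begin{thm}\label{T3}
Let $\C$ have VC dimension $V\ge1$, let (A) hold with a known $\pi_0$, and let $n\ge k\ge V$ and $k\ge C\lambda_k$. There is a procedure that requests at most $k$ labels, in two rounds, and returns a classifier $\widetilde T$ such that, with probability at least $1-3\delta$,
\[
L(\widetilde T)-\nu\ \le\ C\left\{\nu\sqrt{\frac{\lambda_k}{k}}+\frac{\nu\lambda_k}{\pi_0k}+\frac1{\pi_0}\Big(\frac{\lambda_n}{n}\Big)^{1/3}+\frac{k^2}{n}\right\}.
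\]
\end{thm}

The last two terms vanish as $n\to\infty$ with $k$ fixed. We do not claim that they are sharp.

\subsection{Can fewer follow-up labels do?}\label{lower}

A \emph{procedure} sees the data, requests at most $k$ missing labels and returns a classifier. It may be randomized, it may know $\pi_0$, and each request may depend on the earlier answers. It is a \emph{one-round} procedure if all requests are made before any is answered. In a \emph{uniform} procedure the requests are instead made by choosing each non-respondent independently with probability $k/n\le1$.

Given $\C$, $\pi_0$ and $\nu_0\in(0,1]$, we say that a procedure \emph{loses} $r$ if there is a distribution, satisfying (A) and $\nu\le\nu_0$, under which the error of its output is at least $\nu+r$ with probability at least $1/7$.

\begin{thm}\label{T4}
Let $\pi_0\le1/8$ and $k\ge V\ge2$, and let $n$ be arbitrary. For every class of VC dimension $V$:
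\begin{itemize}
\item[(a)] every procedure loses $c\,\nu_0\sqrt{V/k}$;
\item[(b)] every uniform procedure loses $c\min\{\nu_0,\sqrt{\nu_0V/k}\}$.
\end{itemize}
Suppose also that $\mathbb X$ is infinite, $k\ge V/\pi_0$ and $\nu_0\le\pi_0$. Then each of the following holds for some class of VC dimension $V$, which may depend on $k$ and $\pi_0$:
\begin{itemize}
\item[(c)] every one-round procedure loses $c\,\nu_0\sqrt{V/(\pi_0k)}$;
\item[(d)] every procedure loses $c\,\nu_0V/(\pi_0k)$;
\item[(e)] if $\nu_0\le\sqrt{\pi_0V/k}$, every procedure with output in $\C$ loses $c\,\nu_0\sqrt{V/(\pi_0k)}$.
\end{itemize}
\end{thm}

Part (a) adapts the active learning bound cited in the introduction. It shows that, for fixed $\pi_0\le1/8$, the follow-up term in (\ref{mainbound}) is optimal up to a logarithm for \emph{every} class. Parts (c) and (e) show that its dependence on $\pi_0$ cannot be improved unless one both uses more rounds and leaves the class. Parts (a) and (d) match the follow-up terms of Theorem \ref{T3}. Part (b) shows that the weakness of uniform follow-up lies in the design: no estimator can repair it.

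\section{Bandwidth selection with missing labels}\label{band}

Let $d$ be any semimetric on $\mathbb X$. Split the data into a training sample $\mathbb D_m$ and a validation sample of size $\ell=n-m\ge2$. With the Epanechnikov kernel $\mathcal K(t)=(1-t^2)_+$, let $S_1$, $S_0$ and $S_*$ be the sums of $\mathcal K(d(x,\chi_i)/h)$ over the training cases whose label is observed to be 1, observed to be 0, and missing. The classifier of Mojirsheibani (2025) depends on $\varphi$ only through $\theta=\varphi(1)/\varphi(0)$. With $0/0=0$, it can be written as
\begin{equation}\label{kernelrule}
T_{h,\theta}(x)=1\quad\Longleftrightarrow\quad
\frac{1}{S_1+S_0+S_*}\Big(S_1+\frac{\theta S_1}{\theta S_1+S_0}\,S_*\Big)>\frac12 .
\end{equation}
Let $\C_m=\{T_{h,\theta}:h>0,\ \theta>0\}$. Write $L_m(h,\theta)$ for the error of $T_{h,\theta}$ given $\mathbb D_m$, and let $\nu_m=\inf_{h,\theta}L_m(h,\theta)$. We apply Section \ref{method} to $\C_m$ and the validation sample, with $\delta=n^{-2}$, and call the selected pair $(\widehat h,\widehat\theta)$.

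\begin{thm}\label{T5}
One has $\Sh(\C_m,s)\le Cms^3$. If (A) holds and $C\pi_0^{-1}\log n\le k\le n$, then with probability at least $1-n^{-2}$,
\[
L_m(\widehat h,\widehat\theta)\le\left(1+C\sqrt{\frac{\log n}{\pi_0k}}\right)\nu_m+C\sqrt{\frac{\nu_m\log n}{\ell}}+\frac{C\log n}{\pi_0\ell}.
\]
In particular, if $k/\log n\to\infty$ and $\ell\nu_m/\log n\to\infty$ almost surely, then $L_m(\widehat h,\widehat\theta)/\nu_m\to1$ almost surely.
\end{thm}

Thus slightly more than $\log n$ follow-up labels give an asymptotically optimal choice in the ratio sense, and $\nu_m$ is allowed to tend to zero. Model (\ref{KY}) need not be true, and no small-ball or Lipschitz condition is used. Conditions of that kind matter only for the separate question of how close $\nu_m$ is to the Bayes error, which we do not address.

\section{Proofs}\label{proofs}

We use two standard inequalities. Let $\mathcal A$ be a class of events and $P_s$ the empirical measure of $s$ iid points. First (Devroye et al 1996, Theorem 12.5),
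\begin{equation}\label{VC}
P\Big\{\sup_{A\in\mathcal A}|P_s(A)-P(A)|>t\Big\}\le8\,\Sh(\mathcal A,s)\,e^{-st^2/32}.
\end{equation}
Second (Boucheron et al 2005, Theorem 5.1), with probability at least $1-\delta'$,
\begin{equation}\label{relVC}
|P_s(A)-P(A)|\le C\big\{\sqrt{P(A)\,u}+u\big\}\ \mbox{ for all }A\in\mathcal A,\qquad u=s^{-1}\log\{8\Sh(\mathcal A,2s)/\delta'\}.
\end{equation}
Four lemmas come first. We write $|\rho|=\sum_i\rho_i$.

\begin{lem}\label{L1}
For any $e_1,\dots,e_n\in[0,1]$, the weights (\ref{weights}) satisfy $W\le3M_0+3$ and
\[
\sum_{i=1}^n\min\Big\{1,\frac{\gamma\rho_ie_i}{w_i}\Big\}\le3\gamma|\rho|+2\log(2Q)\qquad\mbox{for all }(\rho,\gamma)\in\mathcal D\times\Gamma.
\]
\end{lem}

\pf{LEMMA \ref{L1}}
Let $\Phi_i=U_i+Q^{-1}\sum_{\rho,\gamma}U_i^{\rho,\gamma}$. Then
\[
\Phi_i-\Phi_{i-1}=(e_i-w_i)\Big[\frac1{Qw_i}\sum_{\rho,\gamma}\gamma\rho_iU_{i-1}^{\rho,\gamma}-\frac{U_{i-1}}2\Big].
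\]
If $w_i<1$, the bracket is zero. If $w_i=1$, the bracket is nonnegative and $e_i-w_i\le0$. Hence $\Phi_n\le\Phi_0=2$, so that $U_n\le2$ and $U_n^{\rho,\gamma}\le2Q$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(w_i-e_i)^2\le w_i+e_i$, we have $\log2\ge\log U_n\ge(W-3M_0)/4$. This gives the first claim. For $0\le a\le1/2$ and $x\ge0$,
\[
\log(1-a+x)\ge\log(1-a)+\log(1+x)\ge-2a+(\log2)\min\{1,x\}.
\]
Take $a=\gamma\rho_i$ and $x=\gamma\rho_ie_i/w_i$, sum over $i$, and use $U_n^{\rho,\gamma}\le2Q$ to get the second claim. \eop

\vspace{3mm}
The next lemma is the main step. In it the covariates and labels are arbitrary and fixed. Write $\bar L(T)=n^{-1}\sum_i|T(\chi_i)-Y_i|$ for the empirical error computed from all labels, including the missing ones.

\begin{lem}\label{L2}
Fix $(\chi_i,Y_i)$, $i\le n$, a classifier $T^*\in\C$ and $\ep\in(0,1]$. Let $\Delta_1,\dots,\Delta_n$ be independent with $P\{\Delta_i=1\}\ge\pi_0$, and let $k\ge J$. Then, with probability at least $1-\delta/2$, for all $T\in\C$,
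\[
\big|\widehat G(T,T^*)-\bar L(T)+\bar L(T^*)\big|\le\frac\ep n\sum_{i=1}^n|T(\chi_i)-T^*(\chi_i)|+\frac{C}{\pi_0n}\Big\{\frac{(M_0+1)\Lambda_k}{\ep k}+\Lambda_n\Big\}.
\]
\end{lem}

\pf{LEMMA \ref{L2}}
Identify classifiers that agree on the sample, so that $N\le\Sh(\C,n)$ of them remain. Let $\gamma$ be the smallest element of $\Gamma$ that is at least $\pi_0\ep/240$. Then $\gamma\le\pi_0\ep/120+1/n$. For $T\in\C$ put
\[
\rho_i=|T(\chi_i)-T^*(\chi_i)|,\quad y_i=|T_0(\chi_i)-Y_i|,\quad z_i=\min\Big\{1,\frac{\gamma\rho_iy_i}{w_i}\Big\},\quad Z_T=\sum_{i=1}^nz_i .
\]

\noindent{\it (i) From observed to unobserved mistakes.}
First let the pilot $T_0$ be a fixed classifier. Then the $y_i$ are constants and $e_i=\Delta_iy_i$. Hence $w_i$ and $z_i$ depend only on $\Delta_1,\dots,\Delta_{i-1}$. As $0\le z_i\le1$,
\[
E\big[e^{-\Delta_iz_i}\,\big|\,\Delta_1,\dots,\Delta_{i-1}\big]\le1-\pi_0(1-e^{-z_i})\le e^{-\pi_0z_i/2}.
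\]
So $\exp\{\pi_0Z_T/2-\sum_i\Delta_iz_i\}$ has mean at most 1. Apply Markov's inequality and a union bound over the $N^2$ pairs $(T_0,T)$. With probability at least $1-\delta/4$,
\[
\frac{\pi_0}{2}Z_T\le\sum_i\Delta_iz_i+\log(4N^2/\delta)
\]
for all these pairs, and in particular for the pilot chosen in Step 1. Now $\Delta_iz_i=\min\{1,\gamma\rho_ie_i/w_i\}$, so Lemma \ref{L1} bounds the sum on the right. Since $Q\le n(N^2+1)$ and $|\rho|\le n$, we obtain
\begin{equation}\label{Z}
Z_T\le\frac{\ep}{20}\,|\rho|+\frac{C\Lambda_n}{\pi_0}\qquad\mbox{for all }T\in\C.
\end{equation}

\noindent{\it (ii) One block.}
Condition on all the $\Delta_i$. Let $r_i=a_i(T)-a_i(T^*)$. It is zero unless $\rho_i=y_i=1$, and $|r_i|\le2$. Thus
\begin{equation}\label{r}
r_i^2\le4\rho_iy_i .
\end{equation}
The definition of $\widehat L_j$ gives
\[
\xi_j(T):=n\big\{\widehat L_j(T)-\widehat L_j(T^*)-\bar L(T)+\bar L(T^*)\big\}=\frac Wb\sum_{t=1}^b\frac{r_{I_{j,t}}}{w_{I_{j,t}}}-\sum_{i=1}^nr_i .
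\]
Split this centered sum according to whether the index $i$ has $z_i=1$ or $z_i<1$. The first part has mean absolute value at most $2\sum_{z_i=1}|r_i|\le4Z_T$. By (\ref{r}), the second part has variance at most
\[
\frac Wb\sum_{z_i<1}\frac{r_i^2}{w_i}\le\frac{4WZ_T}{b\gamma}.
\]
Therefore $E|\xi_j(T)|\le5Z_T+W/(b\gamma)$, and the event
\begin{equation}\label{badblock}
|\xi_j(T)|>20Z_T+4W/(b\gamma)
\end{equation}
has probability at most $1/4$.

\vspace{2mm}\noindent{\it (iii) The median, uniformly in $T$.}
We apply (\ref{VC}) to the $J$ iid blocks $(I_{j,1},\dots,I_{j,b})$, a device also used by Depersin (2020). Event (\ref{badblock}) says that $\sum_tr_{I_{j,t}}/w_{I_{j,t}}$ lies outside an interval determined by $T$. Any $J$ given blocks involve at most $k$ sample points. So, as $T$ varies, their $J$ sums form at most $\Sh(\C,k)$ different vectors. For each vector, intervals pick out at most $(J+1)^2$ sets of blocks. Hence the probability that, for some $T$, more than half of the blocks satisfy (\ref{badblock}) is at most
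\[
8(J+1)^2\,\Sh(\C,k)\,e^{-J/512}\le32k^2\,\Sh(\C,k)\,e^{-3\Lambda_k}\le\delta/4 .
\]
Outside this event, the median of the $\xi_j(T)$ has absolute value at most $20Z_T+4W/(b\gamma)$ for every $T$. The lemma follows from (\ref{Z}), $W\le3M_0+3$, $1/b\le C\Lambda_k/k$ and $\gamma\ge\pi_0\ep/240$. \eop

\begin{lem}\label{L3}
Let $f:\C\to[0,\infty)$ and $T^*\in\C$. If $|\widehat G(T,T^*)-f(T)|\le f(T)/2+a$ for all $T\in\C$, then $f(\widehat T)\le4a$.
\end{lem}

\pf{LEMMA \ref{L3}}
Since $J$ is odd, $\widehat G(T^*,T)=-\widehat G(T,T^*)\le a$ for all $T$. By (\ref{selector}),
\[
f(\widehat T)/2-a\le\widehat G(\widehat T,T^*)\le\max_T\widehat G(\widehat T,T)\le\max_T\widehat G(T^*,T)\le a .
\]
\eop

\vspace{3mm}
The last lemma concerns the case with no respondents, where a first round of requests plays their role. Up to logarithms it recovers the worst-case form of the bound of Hanneke (2025), here with two rounds and with an output in $\C$.

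\begin{lem}\label{L4}
Let $\C$ have VC dimension $V\ge1$, let $k\ge V$ and $k\ge C\lambda_k$, and let $K=\lceil k^2/V\rceil$. Given $K$ iid cases with all labels missing, at most $k$ requests in two rounds yield $T_1\in\C$ such that, with probability at least $1-\delta$,
\[
L(T_1)-\nu\le C\big\{\nu\sqrt{\lambda_k/k}+\lambda_k/k\big\}.
\]
\end{lem}

\pf{LEMMA \ref{L4}}
In the first round choose each case independently with probability $p=k/(4K)$ and request its label. If more than $k/2$ cases are chosen, stop and return any member of $\C$; this has probability at most $e^{-k/12}\le\delta/6$. Treat the chosen cases as respondents, and let $T_1$ be the selector (\ref{selector}) with budget $\lfloor k/2\rfloor$.

Condition on the $K$ covariates and labels. Let $T^*$ minimize $\bar L$, put $f(T)=\bar L(T)-\bar L(T^*)$, and let $\ep=\sqrt{\lambda_k/k}\le1/2$. The number $M_0$ is at most the number of observed mistakes of $T^*$, which is binomial with mean $k\bar L(T^*)/4$. So $M_0\le k\bar L(T^*)/2+C\lambda_k$ with probability at least $1-\delta/6$. Also $\Lambda_K\le2\lambda_K\le4\lambda_k$, and $T$ differs from $T^*$ on a fraction at most $f(T)+2\bar L(T^*)$ of the cases. Lemma \ref{L2}, with $n=K$ and $\pi_0=p$, now gives
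\[
|\widehat G(T,T^*)-f(T)|\le f(T)/2+C\{\ep\bar L(T^*)+\ep^2\}\qquad\mbox{for all }T.
\]
By Lemma \ref{L3}, $f(T_1)\le C\{\ep\bar L(T^*)+\ep^2\}$. Finally, by (\ref{VC}), $\sup_T|\bar L(T)-L(T)|\le C\sqrt{\lambda_k/K}\le C\ep^2$ with probability at least $1-\delta/6$. \eop

\pf{THEOREM \ref{T1}}
We prove (\ref{fast}) first. Write $D(T)=E|T(\chi)-T^*(\chi)|$ and $f(T)=L(T)-\nu$. Let $\ep=\min\{1/(6B),\sqrt{\tau/v}\}$, with $\tau/0=\infty$. Apply (\ref{relVC}) to the events
\[
\{T(\chi)\ne T^*(\chi)=Y\},\qquad\{T^*(\chi)\ne T(\chi)=Y\},\qquad\{T^*(\chi)\ne Y\},\qquad T\in\C,
\]
and use $\Sh(\C,2n)\le\Sh(\C,n)^2$. With probability at least $1-\delta/2$, for all $T$,
\begin{equation}\label{pop}
\begin{gathered}
|\bar L(T)-\bar L(T^*)-f(T)|\le\ep D(T)+\frac{C\Lambda_n}{\ep n},\\
\frac1n\sum_i|T(\chi_i)-T^*(\chi_i)|\le2D(T)+\frac{C\Lambda_n}n,\qquad
\bar L(T^*)\le2\nu+\frac{C\Lambda_n}n .
\end{gathered}
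\end{equation}
Given all covariates and labels, the $\Delta_i$ are independent, so Lemma \ref{L2} applies. Moreover $M_0\le n\bar L(T^*)$ by Step 1, and $\Lambda_k\le\pi_0k$. Hence, with probability at least $1-\delta$, for all $T$,
\[
|\widehat G(T,T^*)-f(T)|\le3\ep D(T)+C\Big\{\frac\tau\ep+\frac{\Lambda_n}{\pi_0n}\Big\}
\le\frac{f(T)}2+C\Big\{\sqrt{v\tau}+B\tau+\frac{\Lambda_n}{\pi_0n}\Big\},
\]
where the last step uses (\ref{bern}). Lemma \ref{L3} gives (\ref{fast}). Since $D(T)\le L(T)+L(T^*)$, condition (\ref{bern}) always holds with $v=2\nu+1/n$ and $B=1$. This gives (\ref{mainbound}).

If (A) fails, apply the exponential bound in step (i) of Lemma \ref{L2} only to the indices with $\pi(\chi_i,Y_i)\ge\pi_0$. Each other index adds at most 1 to $Z_T$. On including one more event in (\ref{relVC}), there are at most $2nP\{\pi(\chi,Y)<\pi_0\}+C\Lambda_n$ such indices. This proves the extension stated after the theorem. \eop

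\pf{THEOREM \ref{T2}}
Lemmas \ref{L1} and \ref{L2} use binary labels only through (\ref{r}) and the bounds $0\le\rho_i,y_i\le1$. For $\beta=1$, the triangle inequality gives $|r_i|\le2\min\{\rho_i,y_i\}$. For $\beta=2$, one has $r_i=2\{T(\chi_i)-T^*(\chi_i)\}\{T_0(\chi_i)-Y_i\}$. So (\ref{r}) holds in both cases.

Let $T^*$ minimize $L$ and put $D(T)=E|T(\chi)-T^*(\chi)|^\beta$. The difference between the losses of $T$ and $T^*$ is bounded by 1 and has second moment at most $4D(T)$. Bernstein's inequality and a union bound therefore give (\ref{pop}), with $\beta$-th powers. Also $D(T)\le4\nu+2\{L(T)-\nu\}$. The proof of Theorem \ref{T1} now applies with $v=4\nu$ and $B=2$. \eop

\pf{THEOREM \ref{T3}}
The idea of isolating a noisy region and classifying it separately comes from Hanneke (2025). Here the respondents find the region at no cost.

Let $P'$ be the empirical measure of the first half of the sample, and let $T_0$ be the pilot computed from that half. Put $F=\{\Delta=1,\,T_0(\chi)\ne Y\}$ and $s=C_1(\lambda_n/n)^{1/3}$. We may assume that $s\le1$. Among the unions $R$ of $t\ge0$ sets of the form $\{x:T(x)\ne T_0(x)\}$, $T\in\C$, choose one that maximizes
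\[
P'(F,\ \chi\in R)-\frac{\pi_0}2P'(\chi\in R)-st .
\]
Comparison with the empty union gives $t\le1/s$ and $P'(\chi\in R)\le2P'(F)/\pi_0$. For $T\in\C$ let $A_T=\{x:T(x)\ne T_0(x)\}\setminus R$. Comparison with $R\cup A_T$ gives
\[
P'(F,\ \chi\in A_T)\le\frac{\pi_0}2P'(\chi\in A_T)+s .
\]
Each event here is built by a fixed formula from at most $1/s+2$ members of $\C$. So these events range over a class whose shatter coefficient has logarithm at most $C\lambda_n/s$. If $C_1$ is large, (\ref{VC}) shows that $|P'-P|\le s$ on this class, with probability at least $1-\delta$. Then $P'(F)\le\nu+s$, and hence
\begin{equation}\label{mass}
P(\chi\in R)\le3(\nu+s)/\pi_0 .
\end{equation}
By (A), we also get $\pi_0P\{T_0(\chi)\ne Y,\chi\in A_T\}\le\pi_0P(\chi\in A_T)/2+3s$. On $A_T$ exactly one of $T$ and $T_0$ is wrong. Therefore, for all $T\in\C$,
\begin{equation}\label{off}
P\{T_0(\chi)\ne Y,\ \chi\notin R\}\le P\{T(\chi)\ne Y,\ \chi\notin R\}+6s/\pi_0 .
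\end{equation}

Suppose that the second half of the sample has at least $K=\lceil k^2/V\rceil$ covariates in $R$. The first $K$ such cases are iid from the conditional law given $\chi\in R$. Apply Lemma \ref{L4} to them, and let $\widetilde T$ equal $T_1$ on $R$ and $T_0$ elsewhere. Put $\nu_R=\inf_TP\{T(\chi)\ne Y,\chi\in R\}\le\nu$. With probability at least $1-\delta$,
\[
P\{T_1(\chi)\ne Y,\ \chi\in R\}\le\nu_R+C\big\{\nu_R\sqrt{\lambda_k/k}+P(\chi\in R)\,\lambda_k/k\big\}.
\]
Together with (\ref{mass}) and (\ref{off}), this gives the bound.

If there are fewer than $K$ such cases, let $\widetilde T=T_0$. When $P(\chi\in R)>Ck^2/n$, this happens with probability at most $\delta$, by Chernoff's bound. When $P(\chi\in R)\le Ck^2/n$, the bound follows from (\ref{off}). \eop

\pf{THEOREM \ref{T4}}
All the distributions have the following form. There are $q$ groups of $A$ points, each point having mass $\mu$. The remaining mass is at a point $x_0$, where $Y=0$ and the response probability is $1/4$. At each point $x$ of a group,
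\[
P\{\Delta=1,Y=1|x\}=\alpha,\qquad P\{\Delta=1,Y=0|x\}=\tfrac14-\alpha,\qquad P\{\Delta=0|x\}=\tfrac34,
\]
where $\alpha\le\pi_0$. A non-respondent at $x$ has label 1 with probability $u(x)$, so that $\eta(x):=P\{Y=1|x\}=\alpha+3u(x)/4$. Each group has one \emph{special} point, and $u=0$ at its other points. We choose the special points uniformly and independently.

The law of the data before follow-up does not depend on $u$. Since $1/4-\alpha\ge\pi_0$, Assumption (A) holds whenever $\alpha\ge\pi_0\eta(x)$ for all $x$. In each construction we define failure in a group, and show that the expected fraction of failed groups, averaged over the distributions, is at least $1/4$. Under one of the distributions, at least $q/8$ groups then fail with probability at least $(1/4-1/8)/(7/8)=1/7$.

\vspace{2mm}\noindent{\it (i) Parts (a), (b) and (c).}
Take $\alpha=\pi_0$. At the special point of group $j$ let $\eta=1/2+\sigma_j\ep$, where $\ep\le1/16$ and the $\sigma_j$ are independent random signs. Group $j$ fails if the output differs from the Bayes classifier at that point. Each failure costs $2\ep\mu$.

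The two possible values of $u$ at a special point lie in $[1/3,5/6]$ and differ by $8\ep/3$. So the Kullback--Leibler divergence between the corresponding Bernoulli laws is at most $52\ep^2$. Let $k_j$ be the number of requests at the special point of group $j$. By the chain rule and Pinsker's inequality, reversing $\sigma_j$ changes the law of everything the procedure sees by at most $(26\ep^2Ek_j)^{1/2}$ in total variation.

Suppose that $\sum_jEk_j$, averaged over the distributions, is at most $\bar k$. Take $\ep=\frac1{16}\min\{1,(q/\bar k)^{1/2}\}$. By Jensen's inequality, the average of these total variation distances is below $1/2$. So the expected fraction of failed groups is at least $1/4$. If $\C$ contains a Bayes classifier and $\nu\le\nu_0$, the procedure loses $\ep\mu q/4$.

For (a) and (b) take $A=1$, $q=V-1$ and $\mu=\nu_0/q$, and let the $V$ points be shattered by $\C$. Then $\nu\le\nu_0$. One may take $\bar k=k$ in (a), and $\bar k=k\nu_0$ in (b).

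For (c) take $A=\lceil1/\pi_0\rceil$, $q=V$ and $\mu=\nu_0/(2V)$. The groups have total mass at most $\nu_0/\pi_0\le1$. Let $\C$ consist of the indicators of the sets that are formed by taking at most one point from each group. Its VC dimension is $V$, and $\nu\le V\mu\{1/2+(A-1)\pi_0\}\le\nu_0$. The requests of a one-round procedure are independent of the positions of the special points. So on average at most $k/A$ of them are made at special points, and we may take $\bar k=\pi_0k$.

\vspace{2mm}\noindent{\it (ii) Parts (d) and (e).}
Let $\ep=1$ in (d) and $\ep=\sqrt{V/(\pi_0k)}$ in (e). In both cases $\pi_0\ep^2k\ge V$ and $\nu_0\le\pi_0\ep$. Take $u=\ep$ at the special points, and
\[
q=V,\qquad\alpha=\pi_0\ep,\qquad A=\lceil8\ep k/V\rceil,\qquad\mu=\frac{\nu_0}{10\pi_0\ep^2k}.
\]
Then $\eta\le\ep$, so (A) holds. Also $8\le A\le9\ep k/V$, and the groups have total mass at most $\nu_0/(\pi_0\ep)\le1$. Let $\C$ consist of the indicators of the sets that are formed by taking exactly one point from each group. Its VC dimension is $V$. Its best member picks the special points, and $\nu\le V\mu(1+A\pi_0\ep)\le\nu_0$. A group fails unless the output, restricted to it, is the indicator of its special point.

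Call a group \emph{open} as long as it has received at most $A/(2\ep)$ requests and all have returned 0. Given the history, the special points are independent. Suppose that an open group has received $t_a$ requests at its $a$-th point, $a\le A$. The posterior probability that the $a$-th point is special is
\[
\frac{(1-\ep)^{t_a}}{\sum_{a'}(1-\ep)^{t_{a'}}}\le\frac1{A-\ep\sum_{a'}t_{a'}}\le\frac2A .
\]
So a request in an open group returns 1 with probability at most $2\ep/A$, and the expected number of groups closed in this way is at most $2\ep k/A$. At most $2\ep k/A$ groups can be closed by receiving too many requests. On average, therefore, at least $V-4\ep k/A\ge V/2$ groups remain open. Each of these fails with conditional probability at least $1-2/A\ge3/4$. The expected fraction of failed groups is thus at least $3/8$.

In (d), $\eta\ge3/4$ at the special points and $\eta\le1/8$ elsewhere. So the best member of $\C$ is a Bayes classifier, and every failure costs at least $\mu/2$, whatever the output. The procedure loses $V\mu/16=\nu_0V/(160\pi_0k)$. In (e), the output picks one point in each group, and a wrong pick costs $3\ep\mu/2$. The procedure loses $3\ep\mu V/16=3\ep\nu_0/160$. \eop

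\pf{THEOREM \ref{T5}}
The inequality in (\ref{kernelrule}) is equivalent to
\[
(S_1-S_0)(\theta S_1+S_0)+S_*(\theta S_1-S_0)>0 .
\]
This includes the case $S_1=S_0=0$, where both are false. We may multiply all kernel weights by $h^2$, which turns them into $(h^2-d(x,\chi_i)^2)_+$.

Fix $s$ points. Their distances to the training covariates cut the range of $h^2$ into at most $sm+1$ intervals. On each interval, the $s$ decisions are given by the positivity of $s$ polynomials of degree at most 3 in $(h^2,\theta)$. By Warren (1968), $s$ such polynomials in two variables produce at most $Cs^2$ positivity patterns. Hence $\Sh(\C_m,s)\le Cms^3$, and both $\Lambda_k$ and $\Lambda_\ell$ are at most $C\log n$.

The bound now follows from Theorem \ref{T1}, applied to the validation sample conditionally on $\mathbb D_m$. The last claim follows from the Borel--Cantelli lemma. \eop

\vspace{8mm}\noindent
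{\bf\Large References}

\rf Balcan M-F and Hanneke S (2012) Robust interactive learning. Proc.\ 25th Conference on Learning Theory.

\rf Beygelzimer A, Dasgupta S, and Langford J (2009) Importance weighted active learning. Proc.\ 26th International Conference on Machine Learning.

\rf Boucheron S, Bousquet O, and Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab.\ Stat.\ 9:323--375.

\rf Cassel CM, S\"arndal CE, and Wretman JH (1976) Some results on generalized difference estimation and generalized regression estimation for finite populations. Biometrika 63:615--620.

\rf Delaigle A and Hall P (2012) Achieving near perfect classification for functional data. J.\ R.\ Stat.\ Soc.\ Ser.\ B 74:267--286.

\rf Depersin J (2020) Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

\rf Devroye L, Gy\"orfi L, and Lugosi G (1996) A Probabilistic Theory of Pattern Recognition. Springer, New York.

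\rf Hanneke S (2025) Agnostic active learning is always better than passive learning. Advances in Neural Information Processing Systems 38.

\rf Hanneke S and Yang L (2015) Minimax analysis of active learning. J.\ Mach.\ Learn.\ Res.\ 16:3487--3602.

\rf Hansen MH and Hurwitz WN (1946) The problem of non-response in sample surveys. J.\ Am.\ Statist.\ Assoc.\ 41:517--529.

\rf H\'ebert-Johnson \'U, Kim MP, Reingold O, and Rothblum GN (2018) Multicalibration: calibration for the (computationally-identifiable) masses. Proc.\ 35th International Conference on Machine Learning.

\rf K\"a\"ari\"ainen M (2006) Active learning in the non-realizable case. Proc.\ 17th International Conference on Algorithmic Learning Theory.

\rf Kim JK and Yu CL (2011) A semiparametric estimation of mean functionals with nonignorable missing data. J.\ Am.\ Statist.\ Assoc.\ 106:157--165.

\rf Lecu\'e G and Lerasle M (2020) Robust machine learning by median-of-means: theory and practice. Ann.\ Statist.\ 48:906--931.

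\rf Ma T, Verchand KA, Berrett TB, Wang T, and Samworth RJ (2024) Estimation beyond missing (completely) at random. arXiv:2410.10704.

\rf Mojirsheibani M (2025) Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

\rf Mojirsheibani M, Pouliot W, and Shakhbandaryan A (2022) On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

\rf The value of adaptive follow-up in learning from selectively verified labels. Preprint, arXiv:2612.45685.

\rf Vovk V, Takemura A, and Shafer G (2005) Defensive forecasting. Proc.\ 10th International Workshop on Artificial Intelligence and Statistics.

\rf Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. Trans.\ Amer.\ Math.\ Soc.\ 133:167--178.

\rf Yan S, Chaudhuri K, and Javidi T (2018) Active learning with logged data. Proc.\ 35th International Conference on Machine Learning.

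\rf Zhang C and Chaudhuri K (2015) Active learning from weak and strong labelers. Advances in Neural Information Processing Systems 28.

\end{document}
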